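# Sharp deterministic rates in fixed dimension for nonsmooth nonconvex optimization with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-block problems with a nonsmooth nonconvex objective and nonlinear equality constraints. El Bourkhissi and Necoara bound by $\mathcal O(\epsilon^{-2})$ the number of linearized ADMM iterations needed to reach an $\epsilon$-KKT point, assuming bounded primal and dual iterates. We show that a bounded level set allows a smaller exponent in every fixed dimension $d$, without extra smoothness, convexity or a KL condition. A deterministic method needs $\mathcal O(\epsilon^{-2+4/(d+1)})$ linearized proximal steps. We prove that this is optimal among deterministic methods, up to a constant for $d\ge4$ and up to a logarithm for $d=3$. A randomized method needs only $\mathcal O(\epsilon^{-2+8/(d+4)})$ steps in expectation, so randomization provably helps for every $d\geq3$.

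## 1 Introduction

Nonlinear control, estimation and matrix factorization all lead to problems of the form

$$
\min_{x\in\mathbb R^n,\;y\in\mathcal Y\subseteq\mathbb R^p}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\quad F(x)+Gy=0. \tag{1}
$$

Here $f$, $h$ and $F:\mathbb R^n\to\mathbb R^m$ are smooth, $G\in\mathbb R^{m\times p}$, and $\mathcal Y$ is closed. The function $g$ is proper, lower semicontinuous (lsc) and prox-bounded, that is, bounded below by a quadratic. Nothing is assumed convex.

*Related work.* Cohen, Hallak and Teboulle [2] introduced a linearized ADMM for (1) with $\mathcal Y=\mathbb R^p$. El Bourkhissi and Necoara [1] proposed an inexact Gauss–Newton variant, iL-ADMM. Their main result [1, Theorem 2] is an $\mathcal O(\epsilon^{-2})$ iteration bound. It assumes that $G$ has full row rank, that $\mathcal Y$ has Lipschitz normal cones, and that the primal and dual iterates are bounded.

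Later work derives boundedness instead of assuming it. This was done for smooth problems under LICQ in [3], and for nonsmooth problems with linear coupling under subtransversality in [4]. The exponent remains $2$. It cannot be lowered by a bound that is independent of the dimension [5]. For deterministic methods on composite problems, this remains so under higher-order smoothness [6].

Smaller exponents are known for a *smooth* function on a cube in $\mathbb R^d$. Vavasis [7] obtained $2d/(d+2)$. Bubeck and Mikulincer [8] obtained $(d-1)/2$ and, by their cut-and-flow method, $2(d-1)/(d+1)$, both up to logarithms. Hollender and Zampetakis [9] removed the logarithm from the first of these bounds. In dimension two the exponent $1/2$ is optimal [7, 8], but these papers give no matching lower bound for $d\ge3$. Trapping methods under higher-order smoothness are studied in [10].

*Contributions.* Our results are the following.

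**(i)** For $\mathcal Y=\mathbb R^p$ and $d=n+p-m$, a deterministic method finds an exactly feasible $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2(d-1)/(d+1)})$ proximal gradient steps (Theorem 1). Under a constraint qualification, the same rate holds for any closed $\mathcal Y$ and any $G$. In that case $d=n+p$, feasibility holds up to $\epsilon$, and the subproblem involves both blocks.

**(ii)** A randomized method lowers the exponent to $2d/(d+4)$ (Theorem 2). For every $d\ge3$ this also improves on [7, 8, 9] in their smooth setting.

**(iii)** No deterministic method based on proximal calls to $g$ has a smaller exponent than the one in (i) when $d\ge3$ (Theorem 3).

The method in (i) extends cut-and-flow [8], whose discrete ancestor is the separator method of [11]. The new difficulty is that the proximal map of a nonconvex function can jump across a cut. The method in (ii) uses the sampling idea of Aldous [12]. The adversary in (iii) draws on [11] and on the nested-box strategies for Conway's angel problem [13, 14].

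The gain over $\epsilon^{-2}$ appears only when $\epsilon$ is small in terms of $d$. Remark 2 shows how to keep a dimension-free $\mathcal O(\epsilon^{-2})$ bound as well. Unlike iL-ADMM, our methods use exact subproblem solutions, and they take a smoothness constant and a bounding cube as inputs.

Section 2 contains the assumptions and the basic step. Section 3 states the algorithms, Section 4 analyzes them, and Section 5 proves the lower bound.

## 2 Preliminaries

Norms are Euclidean. We write $\partial$, $\partial^\infty$ and $N_{\mathcal Y}$ for the limiting subdifferential, the horizon subdifferential and the limiting normal cone [15]. The linearization of a map $\psi$ at $w$ is $l_\psi(u;w)=\psi(w)+\psi'(w)(u-w)$. With $\iota_{\mathcal Y}$ the indicator of $\mathcal Y$, set

$$
\varphi(x,y)=f(x)+g(x)+h(y)+\iota_{\mathcal Y}(y),\qquad c(x,y)=F(x)+Gy.
$$

Positive constants $c_d,C_d$ depend only on $d$.

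**Definition 1** [$\epsilon$-KKT points, as in [1]]**.** A pair $(x,y)\in\operatorname{dom}g\times\mathcal Y$ is an $\epsilon$-KKT point of (1) if $\|c(x,y)\|\le\epsilon$ and some $\lambda\in\mathbb R^m$ satisfies

$$
\operatorname{dist}\big(-\nabla f(x)-\nabla F(x)^T\lambda,\ \partial g(x)\big)\le\epsilon,\qquad
\operatorname{dist}\big(-\nabla h(y)-G^T\lambda,\ N_{\mathcal Y}(y)\big)\le\epsilon .
$$

**Assumption 1.** The maps $\nabla f$, $\nabla h$ and $\nabla F$ are locally Lipschitz.

**Assumption 2.** A feasible pair $(x_0,y_0)$ with finite value $\varphi_0$ is given, and one of the following holds.

**(a)** $\mathcal Y=\mathbb R^p$, $G$ has full row rank, and $\{\varphi\le\varphi_0,\ c=0\}$ is bounded.

**(b)** $\varphi$ is bounded below, $g$ is continuous on its domain, and $\{\varphi\le\varphi_0,\ \|c\|\le1\}$ is bounded. At each feasible point of this set,

$$
-\nabla F(x)^T\lambda\in\partial^\infty g(x),\quad -G^T\lambda\in N_{\mathcal Y}(y)\quad\Longrightarrow\quad\lambda=0. \tag{2}
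$$

In case (a), any $x_0\in\operatorname{dom}g$ extends to a feasible pair by solving a linear system. Condition (2) is not among the hypotheses of [1, Theorem 2], but that theorem needs some additional condition when $\mathcal Y\ne\mathbb R^p$.

**Remark 1.** Take $n=p=m=1$, $f=h=0$, $F(x)=x$, $G=1$ and the affine set $\mathcal Y=\{0\}$. Given a penalty $\rho>0$, let $g(\pm1)=0$, $g(0)=3\rho$, and $g=+\infty$ elsewhere. With the admissible proximal parameter $2\rho$, iL-ADMM reads

$$
x_{k+1}=\arg\min_x\ g(x)+\lambda_kx+\tfrac\rho2x^2+\rho(x-x_k)^2,\qquad \lambda_{k+1}=\lambda_k+\rho x_{k+1}.
$$

Start from $x=1$ and $\lambda=\rho/2$. The subproblem values at $\pm x_k$ average to $5\rho/2$, whereas the value at $0$ is $4\rho$. So $|x_k|=1$ for all $k$, and the sign changes exactly when $\lambda_kx_k>2\rho$. Hence $|\lambda_k|\le5\rho/2$. The iterates are bounded, yet the constraint violation is always $1$.

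The gap lies in [1, Lemma 5], where the distance between two particular normal vectors is bounded by a Hausdorff distance. That step is valid for $\mathcal Y=\mathbb R^p$.

We now treat both cases through one function $\Phi$ on $\mathbb R^d$ and models $\Phi_w$, in the spirit of [16].

*Case (a).* Let the columns of $Z$ be an orthonormal basis of $\ker G$, and put $d=n+p-m$. For $u=(x,z)\in\mathbb R^d$, define

$$
y(u)=-G^T(GG^T)^{-1}F(x)+Zz,\qquad \psi(u)=f(x)+h(y(u)),
$$

$$
\Phi(u)=\psi(u)+g(x),\qquad \Phi_w(u)=l_\psi(u;w)+g(x).
$$

*Case (b).* Put $d=n+p$, $u=(x,y)$ and $\psi(u)=f(x)+h(y)$. Define

$$
\Phi(u)=\varphi(u)+\Lambda\|c(u)\|,\qquad
\Phi_w(u)=l_\psi(u;w)+g(x)+\iota_{\mathcal Y}(y)+\Lambda\|l_c(u;w)\|,
$$

where the input parameter $\Lambda\ge1$ is as in the next lemma.

**Lemma 1** [Bound on the multipliers]**.** In case (b), for all large $\Lambda$, the set $\{\Phi\le\varphi_0\}$ is bounded. Moreover, at each of its points, every $\lambda$ satisfying the two distance conditions of Definition 1 with $\epsilon=1$ has $\|\lambda\|<\Lambda$.

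*Proof.* On this set, $\varphi\le\varphi_0$ and $\|c\|\le(\varphi_0-\inf\varphi)/\Lambda$. This gives boundedness.

Suppose the second claim fails along $\Lambda_k\to\infty$, at points $(x_k,y_k)$ with $\|\lambda_k\|\ge\Lambda_k$. Along a subsequence, the points converge to a feasible $(\bar x,\bar y)$ with $\varphi(\bar x,\bar y)\le\varphi_0$, and $\lambda_k/\|\lambda_k\|$ converges to a unit vector. Also $g(x_k)\to g(\bar x)$. Divide the two conditions by $\|\lambda_k\|$ and pass to the limit using [15, Propositions 6.6 and 8.7]. The result contradicts (2). ∎

Let $u_0$ represent $(x_0,y_0)$. In both cases $\{\Phi\le\Phi(u_0)\}$ is compact. Fix a cube $Q$ of side $D$ that contains it. For $w\in Q$, one **iteration** computes

$$
T_\beta(w)\in\arg\min_u\ \Phi_w(u)+\frac\beta2\|u-w\|^2 \tag{3}
$$

and the value of $\Phi$ there, with ties broken by a fixed rule. In case (a) this is one proximal gradient step.

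We call $L\ge1$ *admissible* if the following two conditions hold.

- Problem (3) is solvable for all $w\in Q$ and $\beta\ge2L$.
- On a convex set containing $Q$ and all these solutions, $\operatorname{Lip}(\nabla\psi)\le L$ in case (a), and $\operatorname{Lip}(\nabla\psi)+\Lambda\operatorname{Lip}(\nabla F)\le L$ in case (b).

Every large $L$ is admissible. Indeed, there is $a>0$ with $\Phi_w(u)\ge-a(1+\|u\|^2)$ and $\Phi_w(u_0)\le a$ for all $w\in Q$. For $\beta\ge8a$, problem (3) is then coercive, and its solutions satisfy
$$\|u-w\|^2\le\tfrac14(2+\|u\|^2)+\|u_0-w\|^2.$$
They therefore lie in a ball independent of $\beta$ and $w$, on which Assumption 1 applies.

From now on $L$ is admissible, $0<\epsilon\le\min\{1,LD\}$, and

$$
R=\frac{LD}{\epsilon},\qquad V_\beta(w)=\Phi(T_\beta(w))+\frac{\beta-L}{2}\|T_\beta(w)-w\|^2 .
$$

**Lemma 2** [Properties of one iteration]**.** Let $\beta\ge2L$, $w\in Q$ and $u^+=T_\beta(w)$. Then

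$$
V_\beta(w)\le\Phi(u)+\frac{\beta+L}{2}\|u-w\|^2\qquad\forall u\in Q. \tag{4}
$$

If $\Phi(u^+)\le\Phi(u_0)$ and $2\beta\|u^+-w\|\le\epsilon$, then $u^+$ represents an $\epsilon$-KKT point of (1). In case (a) this point is feasible.

*Proof.* At $u$ and at $u^+$, the functions $\Phi_w$ and $\Phi$ differ by at most $\frac L2\|\cdot-w\|^2$. Comparing $u^+$ with $u$ in (3) gives (4).

In case (a), the optimality condition of (3) yields

$$
\operatorname{dist}\big(0,\nabla\psi(u^+)+\partial g(x^+)\times\{0\}\big)\le(L+\beta)\|u^+-w\|\le\epsilon .
$$

Put $\lambda=-(GG^T)^{-1}G\nabla h(y(u^+))$. Then $\nabla_x\psi=\nabla f+\nabla F^T\lambda$ and $Z\nabla_z\psi=\nabla h+G^T\lambda$ at this point. This proves both distance conditions. Feasibility holds by construction.

In case (b), the sum rule [15, Exercise 10.10] gives $\lambda\in\Lambda\,\partial\|\cdot\|(l_c(u^+;w))$ with

$$
0\in\nabla\psi(w)+\nabla c(w)^T\lambda+\beta(u^+-w)+\partial g(x^+)\times N_{\mathcal Y}(y^+).
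$$

Since $\|\lambda\|\le\Lambda$, both distances at $u^+$ are at most $(L+\beta)\|u^+-w\|\le\epsilon$. Lemma 1 gives $\|\lambda\|<\Lambda$, which forces $l_c(u^+;w)=0$. Therefore $\|c(u^+)\|\le\frac L2\|u^+-w\|^2\le\epsilon$. ∎

## 3 Two linearized proximal algorithms

Both algorithms use the following routine.

> **Descend$(u,\beta,\delta)$**
> 1. Compute $u^+=T_\beta(u)$.
> 2. If $2\beta\|u^+-u\|\le\epsilon$, stop the whole algorithm and output $u^+$.
> 3. Set $u\leftarrow u^+$. If $\Phi(u)$ has dropped by more than $\delta$ since the call began, return $u$. Otherwise go to Step 1.

The first algorithm confines the iterate to a shrinking box.

> **Algorithm 1 (proximal cuts).** Set $B_0=Q$ and $u=u_0$. For $k=1,2,\dots$:
> 1. Set
> $$\beta_k=2kL,\quad D_k=2^{-\lfloor (k-1)/d\rfloor}D,\quad R_k=\frac{\beta_kD_k}{\epsilon},\quad N_k=\big\lceil R_k^{2/(d+1)}\big\rceil,\quad\delta_k=\frac{d\beta_kD_k^2}{4N_k^2}.$$
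> 2. Let $S_k$ be the cross-section of $B_{k-1}$ that bisects a longest side. Divide each side of $S_k$ into $N_k$ equal parts. This gives a grid $W_k$ of $(N_k+1)^{d-1}$ points.
> 3. Compute $\mu_k=\min_{w\in W_k}V_{\beta_k}(w)$ and a minimizer $w$. If $\mu_k<\Phi(u)$, set $u\leftarrow T_{\beta_k}(w)$.
> 4. Set $u\leftarrow$ Descend$(u,\beta_k,\delta_k)$.
> 5. Let $B_k$ be a closed half of $B_{k-1}$, cut off by $S_k$, that contains $u$.

The proximal parameter grows by $2L$ at each stage. This is what prevents a step from jumping over an earlier cut.

For the second algorithm, divide $Q$ into $N^d$ equal closed cubes, called *cells*. Set

$$
N=\big\lceil R^{4/(d+4)}\big\rceil,\qquad \eta=\frac{\sqrt d\,D}{2N},\qquad\delta=3L\eta^2 .
$$

A cell with center $w$ has *image* $T_{2L}(w)$ and *value* $\Phi(T_{2L}(w))$.

> **Algorithm 2 (sampling and exploration).**
> 1. Sample $\lceil N^{d/2}\rceil$ cells independently and uniformly. Let $u$ minimize $\Phi$ among their images and $u_0$. Put $\mu=\Phi(u)$, and call a cell *low* if its value is below $\mu$.
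> 2. Set $u\leftarrow$ Descend$(u,8L,2\delta)$.
> 3. Start a family $\mathcal C$ with a cell containing $u$. As long as possible, add any low cell that touches a member of $\mathcal C$ or contains the image of a member.
> 4. Let $u^*$ be the image of a member of $\mathcal C$ of least value. Call Descend$(u^*,8L,\delta)$.

## 4 Convergence analysis

### 4.1 Descent and confinement

**Lemma 3** [Cost of a descent]**.** Let $\Phi(u)\le\Phi(u_0)$ and $\beta\ge2L$. Then Descend$(u,\beta,\delta)$ never increases $\Phi$ and performs at most $16\beta\delta/\epsilon^2+1$ iterations. Any output from its Step 2 represents an $\epsilon$-KKT point.

*Proof.* Taking $w=u$ in (4) gives $V_\beta(u)\le\Phi(u)$. Hence the iterates remain in $Q$. A step that fails the test lowers $\Phi$ by at least $\frac\beta4\|u^+-u\|^2>\epsilon^2/(16\beta)$. The last claim follows from Lemma 2. ∎

**Lemma 4** [Steps do not cross earlier cuts]**.** Throughout stage $k$ of Algorithm 1, the point $u$ and all points $u^+$ computed by Descend lie in $B_{k-1}$.

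*Proof.* The sides of $B_{i-1}$ have length at most $D_i$, and the grid $W_i$ includes the endpoints of each side of $S_i$. Rounding one coordinate at a time shows that every $v\in Q$ admits $w\in W_i$ with

$$
\|v-w\|^2\le\operatorname{dist}(v,S_i)^2+\frac{dD_i^2}{4N_i^2}.
$$

Together with (4), this gives

$$
\Phi(v)+\frac{\beta_i+L}{2}\operatorname{dist}(v,S_i)^2\ge\mu_i-\delta_i\qquad\forall v\in Q. \tag{5}
$$

After Step 3 of stage $i$ we have $\Phi(u)\le\mu_i$. So $\Phi(u)<\mu_i-\delta_i$ at all times after that stage.

Stage $k$ starts with $u\in B_{k-1}$. By induction, each new point to be considered has the form $v=T_{\beta_k}(w)$, where $w\in B_{k-1}$ and $V_{\beta_k}(w)\le\Phi(u)$. In particular $\Phi(v)\le\Phi(u_0)$, so $v\in B_0$.

Suppose that $v\in B_{i-1}\setminus B_i$ for some $i<k$. Since $w\in B_i$, the segment $[w,v]$ meets $S_i$. Using $\beta_k-L\ge\beta_i+L$ and (5), we obtain

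$$
V_{\beta_k}(w)\ge\Phi(v)+\frac{\beta_i+L}{2}\operatorname{dist}(v,S_i)^2\ge\mu_i-\delta_i>\Phi(u),
$$

a contradiction. ∎

### 4.2 Deterministic convergence rate

**Theorem 1** [Deterministic complexity]**.** Let Assumptions 1 and 2 hold, and let $d\ge2$. Algorithm 1 outputs an $\epsilon$-KKT point of (1) after at most

$$
C\,d^4\Big(\frac{LD}{\epsilon}\Big)^{\frac{2(d-1)}{d+1}}+C_d\log\frac{2LD}{\epsilon}
$$

iterations, where $C$ is an absolute constant.

*Proof.* By Lemma 4, a descent step in stage $k$ has length at most $\sqrt d\,D_k$. The stopping test therefore succeeds once $2\sqrt d\,R_k\le1$. Since $R_k=2k\,2^{-\lfloor(k-1)/d\rfloor}R$, there are at most $C_d\log(2R)$ stages.

Put $\alpha=2(d-1)/(d+1)\in[2/3,2)$. By Lemma 3, stage $k$ costs at most

$$
(N_k+1)^{d-1}+\frac{4dR_k^2}{N_k^2}+1\le(4d+2)R_k^{\alpha}+C_d ,
$$

where we used $(t+2)^{d-1}\le2t^{d-1}+C_d$ for $t\ge0$. Finally,

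$$
\sum_{k\ge1}R_k^\alpha\le R^\alpha\sum_{j\ge0}d\,\big(2d(j+1)\big)^2\,2^{-2j/3}\le Cd^3R^\alpha .
$$

The output is an $\epsilon$-KKT point by Lemma 3. ∎

### 4.3 Improved rate under randomization

**Theorem 2** [Randomized complexity]**.** Let Assumptions 1 and 2 hold. Algorithm 2 always outputs an $\epsilon$-KKT point of (1). Its expected number of iterations is at most

$$
C_d\Big(\frac{LD}{\epsilon}\Big)^{\frac{2d}{d+4}} .
$$

*Proof.* Suppose the algorithm does not stop in Step 2. By (4),

$$
\text{every cell containing a point } v\in Q \text{ has value at most } \Phi(v)+\delta/2. \tag{6}
$$

After Step 2 we have $\Phi(u)<\mu-2\delta$. So the first cell of $\mathcal C$ is low, and $\Phi(u^*)<\mu-\delta$. In particular $u^*\in Q$. By (6), every cell containing $u^*$ is low, and hence belongs to $\mathcal C$.

Consider a step $v\to v^+$ of the final descent, and a cell with center $w$ that meets $[v,v^+]$. By (4), its value is at most

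$$
\Phi(v^+)+\frac{3L}2\big(\|v^+-v\|+\eta\big)^2
\le\Phi(v^+)+3L\|v^+-v\|^2+\delta
\le V_{8L}(v)+\delta\le\Phi(u^*)+\delta<\mu .
$$

Thus all cells met by the polygonal path of this descent are low. The path is connected and starts at $u^*$, so they all belong to $\mathcal C$.

Their values are then at least $\Phi(u^*)$. By (6), $\Phi\ge\Phi(u^*)-\delta/2$ at every iterate of the final descent. That descent cannot return through its Step 3, so it produces an output.

We now count iterations. Let $\nu=\lceil N^{d/2}\rceil$. By exchangeability, one more uniform cell has a strictly smaller value than all $\nu$ samples with probability at most $1/(\nu+1)$. So the expected number of low cells is at most $N^{d/2}$.

Step 3 evaluates at most $1+(3^d+2^d)|\mathcal C|$ cells. By Lemma 3, the two descents together cost at most $288dR^2/N^2+2$ iterations. The expected total is at most $C_d(N^{d/2}+R^2/N^2)$, and the choice of $N$ gives the claim. ∎

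**Remark 2.** By the proof of Lemma 3, Descend$(u_0,2L,\infty)$ stops within
$$32L\,(\Phi(u_0)-\min\Phi)\,\epsilon^{-2}+1$$
iterations. Alternating its iterations with those of either algorithm gives the smaller of the two bounds, up to a factor of two.

## 5 A matching lower bound

Take $n=d$, $p=m=1$, $F=0$, $G=1$, $h=0$ and $\mathcal Y=\mathbb R$, so that $\Phi=f+g$. A method is given $f$ explicitly, together with $x_0,Q,L$ and $\epsilon$. It accesses $g$ through *calls* $(w,\beta)\in\mathbb R^d\times(0,\infty)$.

A call returns $g(w)$, $\partial g(w)$, and the infimum and all minimizers of $g+\frac\beta2\|\cdot-w\|^2$. On these instances, the model covers Algorithm 1 and iL-ADMM with exact subproblem solutions.

**Theorem 3** [Deterministic lower bound]**.** Let $d\ge3$ and $R=LD/\epsilon\ge C_d$. For every deterministic method there is an instance satisfying Assumptions 1 and 2(a), with admissible constant $L$ and a bounding cube of side $D$, on which finding an $\epsilon$-KKT point takes at least

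$$
c_d\,R^{\frac{2(d-1)}{d+1}}\ \text{ calls if } d\ge4,\qquad c_3\,\frac{R}{\log R}\ \text{ calls if } d=3 .
$$

We first take $L=\epsilon=1$. The adversary extends a descending path that avoids the queries at all scales. It also lowers $g$ on wide regions around the path, so that later extensions do not change earlier answers.

### 5.1 Construction of the path

Fix $J\ge1$ and define

$$
b=2^{d+1},\qquad M=4^{d-1},\qquad \sigma=\sum_{j=0}^J(b/M)^j,\qquad
\omega=\big(16\,b^d\,2^{2d-1}(\sqrt d+2)\big)^{-1}.
$$

Then $\sigma\le2$ for $d\ge4$, and $\sigma=J+1$ for $d=3$. Put $r_0=384\sqrt d\,M\sigma\,\omega^{-1/(d-1)}$. For $0\le j\le J$, define radii, side lengths and length budgets by

$$
r_j=r_0M^{j/2},\qquad a_j=\omega^{-1/(d-1)}r_0b^j,\qquad \ell_j=r_j^2/64 .
$$

These choices give

$$
M^j\Big(\frac{r_j}{a_j}\Big)^{d-1}=\omega,\qquad \ell_j=6\sqrt d\,M\sigma a_0M^j,\qquad 6\ell_j+2r_j<\frac{r_j^2}{8}. \tag{7}
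$$

A cube of *level* $j$ is a closed cube of side $a_j$. For $j\ge1$ it splits into $b^d$ *children* of level $j-1$.

Let $\mathcal F$ be a finite family of open balls. Its *weight* in a level-$j$ cube is the sum of $(r/a_j)^{d-1}$ over the balls that meet the cube, where $r$ is the radius. A point $x$ is *free for* $(\mathcal F,P')$ if the segment $[x,x']$ misses all balls of $\mathcal F$ for more than half of the points $x'$ of the cube $P'$, measured by volume.

**Lemma 5** [Cubes of small weight]**.** Suppose that $\mathcal F$ has weight at most $2\omega$ in a level-$j$ cube $\bar P$.

1. If $j\ge1$, then $\mathcal F$ has weight at most $\omega$ in some child of $\bar P$.
2. Let one of $P,P'$ be $\bar P$, and let the other be $\bar P$ or a child of it. Then at least three quarters of the points of $P$ are free for $(\mathcal F,P')$.

*Proof.* Since $2\omega<(2b)^{-(d-1)}$, a ball meeting $\bar P$ has diameter less than $a_j/b$. It therefore meets at most $2^d$ children. The average weight of a child is at most $2\omega\cdot2^db^{d-1}/b^d=\omega$, which proves the first claim.

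For the second claim, let $x,x'$ be independent and uniform in $\bar P$, and fix a ball of radius $r\le a_j$. For a given $e=x'-x\in[-a_j,a_j]^d$, the points $x$ for which $[x,x+e]$ meets the ball have volume at most $(2r)^{d-1}(\sqrt d+2)a_j$. Integrating over $e$, the segment meets the ball with probability at most
$$2^{2d-1}(\sqrt d+2)(r/a_j)^{d-1}.$$

Restricting one endpoint to a child multiplies this bound by at most $b^d$. Summing over the balls, the segment is blocked with probability at most $1/8$. Markov's inequality completes the proof. ∎

Number the rounds $t=0,\dots,M^J-1$, and let $w_t$ be the query of round $t$. An *epoch of level* $j$ is a block of rounds $\{iM^j,\dots,(i+1)M^j-1\}$. Let $\nu(s,t)$ be the least level of an epoch that contains both $s$ and $t$. With $\mathbb B$ denoting open balls, put

$$
\mathcal F(t,j)=\big\{\mathbb B(w_s,r_{\max\{j,\nu(s,t)\}}):s\le t\big\}.
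$$

For an epoch $E$ with first round $e$, put

$$
\mathcal F_E=\big\{\mathbb B(w_s,r_{\nu(s,e)}):s<e\big\}.
$$

Two identities follow from these definitions.

- If $E$ has level $j$ and $t\in E$, then $\mathcal F(t,j)$ consists of $\mathcal F_E$ and at most $M^j$ balls of radius $r_j$.
- If $E$ starts in round $t\ge1$, then $\mathcal F_E=\mathcal F(t-1,\nu(t-1,t))$.

The adversary assigns to each epoch a cube of the same level. The cubes are nested as the epochs are, and the top cube is $P_J=[0,a_J]^d$. It also builds a polygonal path in $P_J$, whose endpoint after round $t$ is $z_t$. It maintains two invariants.

**(I1)** The weight of $\mathcal F_E$ in the cube of $E$ is at most $\omega$.

**(I2)** The point $z_t$ lies in the level-$0$ cube $P$ of round $t$ and is free for $(\mathcal F(t,0),P)$. In particular, $z_t\ne w_t$.

By (I1) and (7), $\mathcal F(t,j)$ has weight at most $2\omega$ in the level-$j$ cube of round $t$.

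In each round the adversary acts after seeing $w_t$ and before answering. In round $0$ it picks any nested cubes, chooses $z_0$ by Lemma 5, and joins the origin to $z_0$ by a segment.

In round $t\ge1$, let $j=\nu(t-1,t)$, and let $P_0\subset\dots\subset P_j$ be the cubes of round $t-1$. Apply the first part of Lemma 5 repeatedly to $\mathcal F(t-1,j)$. This gives cubes $P_j\supset P'_{j-1}\supset\dots\supset P'_0$ for the new epochs, and (I1) is preserved.

Next, extend the path from $z_{t-1}$ through one vertex in each of

$$
P_0,\ P_1,\ \dots,\ P_j,\ P'_{j-1},\ \dots,\ P'_0 .
$$

The segment ending in $P_i$ is given *level* $i$, and the remaining segments are given level $j$. We require that each segment of level $i$ miss $\mathcal F(t-1,i)$, and that the last vertex $z_t$ satisfy (I2).

The vertices can be chosen in order, starting from (I2) for round $t-1$. The current vertex can be joined to more than half of the next cube. By Lemma 5, at least three quarters of that cube are free for the requirement that follows. So a suitable next vertex exists.

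**Lemma 6** [Length of the path within an epoch]**.** Let $E$ be a level-$k$ epoch with first round $e$, and let $t-1\in E$. Suppose $x$ lies on a segment of level at most $k$ built in round $t$. Then the path from $z_e$ to $x$ misses $\mathcal F_E$ and has length at most $\ell_k$.

*Proof.* Each segment concerned misses some $\mathcal F(t',i)$ with $t'\in E$. The balls of that family cover those of $\mathcal F_E$.

A round $t'$ with $\nu(t'-1,t')=j$ adds length at most $4\sqrt d\,a_j$. For each $j\le k$, at most $M^{k-j+1}$ rounds of $E$ are of this kind. If $t\notin E$, only the first $k+1$ segments of round $t$ are involved, and their total length is at most $2\sqrt d\,a_k$. By (7), the length is at most

$$
2\sqrt d\,a_k+\sum_{j=1}^k4\sqrt d\,M^{k-j+1}a_j\le\ell_k .\qquad∎
$$

### 5.2 Construction of the objective

The objective is described by *sites* $(z,H)\in\mathbb R^d\times\mathbb R$, where $H$ is called the height. There are three kinds.

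- **Ray sites** are $(-\theta e_1,2\theta)$ for $\theta\ge0$, where $e_1$ is the first unit vector. They are present from the start.
- **Path sites** give height $-2\theta$ to the point at arc length $\theta$ along the path. Let $H_t$ be the height of the endpoint $z_t$.
- **Basin sites** of a level-$k$ epoch $E$ are created in its first round $e$, after $z_e$ is chosen. They are all pairs
$$\big(z,\ H_e+2\theta+2\|z-\pi(\theta)\|\big),\qquad 0\le\theta\le2\ell_k,\quad\|z-\pi(\theta)\|\le r_k,$$
where $\pi:[0,2\ell_k]\to P_J$ is any $1$-Lipschitz curve that starts at $z_e$ and misses $\mathcal F_E$.

Let $\Phi_t(z)$ be the least height of a site at $z$ after round $t$, and $+\infty$ if there is none. The path and basin sites form a compact set by the Arzelà–Ascoli theorem. Hence $\Phi_t$ is proper and lsc. Define

$$
f(x)=\tfrac12\max\{0,-x_1-a_J\}^2,\qquad g_t=\Phi_t-f,\qquad Q=[-a_J,2a_J]^d .
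$$

Call $t$ is answered according to $g_t$. The final instance uses $\Phi=\Phi_{M^J-1}$, $g=\Phi-f$ and the starting point $0$.

All path and basin sites lie over $Q$, where $f=0$. Since $\Phi(0)\le0$, we have $\{\Phi\le\Phi(0)\}\subseteq Q$. The gradient of $f$ is $1$-Lipschitz, and $g+\frac12\|\cdot\|^2$ is bounded below. So Assumptions 1 and 2(a) hold, and $L=1$ is admissible.

**Lemma 7** [Consistency of the answers]**.** Every answer is correct for the final function $g$.

*Proof.* Fix a round $s$, and a site $(z,H)$ created in a round $t>s$. We first find a point $x$ and an epoch $E\ni s$, of level $k$ and first round $e$, with the following properties.

1. A curve in $P_J$ of length at most $2\ell_k$ joins $z_e$ to $x$ and misses $\mathcal F_E$.
2. $\|x-w_s\|\ge r_k$, $\ \|z-x\|\le r_k/2$, and $H\ge H_e-2\ell_k$.

Suppose $(z,H)$ is a path site on a segment of level $i$. Take $x=z$ and $k=\max\{i,\nu(s,t-1)\}$, and let $E$ be the level-$k$ epoch containing $t-1$. The segment misses $\mathbb B(w_s,r_k)\in\mathcal F(t-1,i)$. Lemma 6 gives the remaining claims.

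Suppose instead that $(z,H)$ is a basin site of a level-$j$ epoch $E'$ starting in round $t$. Take $x=\pi(\theta)$ and $k=\nu(s,t)>j$, and let $E$ be the level-$k$ epoch containing $s$ and $t$. The family $\mathcal F_{E'}$ contains both $\mathcal F_E$ and $\mathbb B(w_s,r_k)$.

Follow the path from $z_e$ to $z_t$, and then follow $\pi$. By Lemma 6, this curve misses $\mathcal F_E$ and has length at most $\ell_k+2\ell_j\le2\ell_k$. Moreover, $r_j\le r_k/2$ and $H\ge H_t\ge H_e-2\ell_k$. So both properties hold in this case too.

Now put $z'=x+r_k(w_s-x)/\|w_s-x\|$. By property 1, the basin of $E$ contains a site $(z',H')$ with $H'\le H_e+4\ell_k+2r_k$. This site existed when call $s$ was answered. By property 2,

$$
\|z-w_s\|\ge\|z'-w_s\|+r_k/2,\qquad H'-H\le6\ell_k+2r_k .
$$

Using (7), we obtain for every $\beta\ge1$

$$
H'+\frac\beta2\|z'-w_s\|^2<H+\frac\beta2\|z-w_s\|^2 .
$$

Since $f(z)=f(z')=0$, later sites change neither the infimum nor the minimizers of call $s$. For $\beta<1$, the infimum is $-\infty$ in every round because of the ray sites. Finally, $\|z-w_s\|\ge r_0/2$, so $g$ is unchanged near $w_s$. ∎

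*Proof of Theorem 3.* Let $z_*$ be the final endpoint of the path. Every site $(z,H)$ with $z\ne z_*$ is the start of a curve of sites $(z(\theta),H-2\theta)$, with $z(\cdot)$ $1$-Lipschitz. From a ray site, move toward the origin. From a path site, move forward along the path. From a basin site, move straight to its curve $\pi$, then backward along $\pi$, and then forward along the path.

Apply this with $H=\Phi(z)$. We get $\Phi(z(\theta))\le\Phi(z)-2\theta$ and $\|z(\theta)-z\|\le\theta$. Hence every Fréchet subgradient of $\Phi$ at a point other than $z_*$ has norm at least $2$. Passing to limits,

$$
\operatorname{dist}\big(0,\nabla f(z)+\partial g(z)\big)\ge2\qquad\forall z\ne z_* .
$$

Suppose a method stops after fewer than $M^J$ calls. Use its output as the query point in all remaining rounds. By (I2), the output differs from $z_*$. By Lemma 7, the method behaves in the same way on the final instance. Its output is therefore not a $1$-KKT point.

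For general $L$ and $\epsilon$, replace $f$ by $(\epsilon^2/L)f(L\,\cdot/\epsilon)$, and rescale $g$ in the same way. The construction then fits in a cube of side $D$ whenever $3a_J\le R$.

Take the largest such $J$. Since $a_J=C_d\sigma b^J$ and $M=b^{2(d-1)/(d+1)}$, we get
$$M^J\ge c_d(R/\sigma)^{2(d-1)/(d+1)}.$$
The claim follows because $\sigma\le2$ for $d\ge4$, and $\sigma=\mathcal O(\log R)$ for $d=3$. ∎

## 6 Conclusions

For problem (1) with a bounded level set, the rate $\mathcal O(\epsilon^{-2})$ can be improved in every fixed dimension. When $\mathcal Y=\mathbb R^p$ and $d\ge3$, the optimal deterministic exponent is $2(d-1)/(d+1)$, and randomization gives the strictly smaller exponent $2d/(d+4)$. Both upper bounds extend to arbitrary closed sets $\mathcal Y$ under Assumption 2(b).

The lower bound uses a nonconvex $g$, so it does not settle the smooth case. We also make no optimality claim for the randomized exponent.
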